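\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\Sol}{\mathbf{S}}
\newcommand{\Er}{\mathbf{Er}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\bdry}{bdry}
\DeclareMathOperator{\diam}{diam}

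\title{Persistence of Error Bounds under Linear Perturbations\\ for Convex Functions on Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known criteria for the stability of error bounds ask for one constant that serves all small perturbations. We ask which convex inequalities keep an error bound under every small linear perturbation when the constant is allowed to depend on the perturbation. Slater's condition and Hoffman's theorem give two sufficient conditions. For local error bounds we prove that there is no third, in any Banach space, provided that the solution set has nonempty relative interior. The conclusion is unchanged if the perturbed inequalities are only required to satisfy the basic constraint qualification. The hypothesis on the relative interior is not needed for smooth semi-infinite systems, but without it the dichotomy fails in every infinite-dimensional space. For semi-infinite linear systems, global error bounds persist under small affine perturbations if and only if the system and its homogeneous system each satisfy Slater's condition or reduce to a finite subsystem.
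\end{abstract}

\section{Introduction}

This paper is concerned with the error bounds of a convex inequality that survive the addition of a small linear term. Let $f$ be a proper lower semicontinuous convex function on a Banach space $\X$, and let $\Sol_f:=\{y\in\X: f(y)\le 0\}$ be nonempty. Consider the estimate
\begin{equation}\label{eb}
c\,\dd(y,\Sol_f)\le [f(y)]_+ .
\end{equation}
If it holds with some $c>0$ for all $y\in\X$, then $f$ has a \emph{global error bound}. If it holds for all $y$ near a point $\bar x$ with $f(\bar x)=0$, then $f$ has a \emph{local error bound} at $\bar x$. The supremum of the admissible $c$ is denoted by $\Er(f)$ and $\Er(f,\bar x)$, respectively.

Two classical theorems yield \eqref{eb}. Hoffman \cite{Hof} proved it for finite linear systems, and Ioffe \cite{Iof} extended his result to Banach spaces. Robinson \cite{Rob} proved it on bounded sets under \emph{Slater's condition} $\inf f<0$.

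The behaviour of the constant under perturbations was studied for linear systems by Luo and Tseng \cite{LT}, Hu \cite{Hu} and Az\'e and Corvellec \cite{AC}. For convex systems it was studied by Deng \cite{Deng}, by Ngai, Kruger and Th\'era \cite{NKT,KNT} and by Kruger, L\'opez and Th\'era \cite{KLT}. Wei, Th\'era and Yao \cite{WTY22,WTY} gave criteria in terms of directional derivatives; for nonconvex developments see Han \cite{Han}. A central role is played in \cite{WTY} by the perturbations
\begin{equation}\label{tilt}
f_{u,x}:=f-\ip{u}{\cdot-x},\qquad u\in\X^*,\quad f(x)=0,
\end{equation}
which we call \emph{tilts} of $f$ with \emph{anchor} $x$. By \cite[Theorem 3.2]{WTY}, the moduli $\Er(f_{u,\bar x},\bar x)$ are bounded away from zero for small $u$ exactly when
\[
\gamma(f,\bar x):=\inf_{\|h\|=1}d^+f(\bar x,h)\neq0,
\]
where $d^+f$ is the directional derivative.

These criteria concern an infimum of moduli. When the infimum is zero, they do not say whether any perturbed inequality actually loses its error bound. The example that closes \cite{WTY} shows the difference: its moduli tend to zero, yet each perturbed system is finite and linear, and so has an error bound. This suggests the following question.

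\begin{quote}
\emph{Which convex inequalities have an error bound after every small tilt, if no uniformity is required of the constant?}
\end{quote}

Our answer is that Robinson's and Hoffman's theorems account for all of them, under hypotheses that are automatic in finite dimensions. The main results are as follows.
\begin{itemize}
\item[-] Suppose that $\Sol_f$ has nonempty relative interior. All small tilts anchored near $\bar x$ have local error bounds if and only if Slater's condition holds, or $f$ has a local error bound at $\bar x$ and $\Sol_f$ is a generalized polyhedron near $\bar x$. The same alternative follows from the mere existence of Lagrange multipliers for the tilted constraints (Theorem \ref{main}).
\item[-] In finite dimensions, and for smooth semi-infinite systems in any Banach space, the anchor $\bar x$ alone suffices and nothing need be assumed about $\Sol_f$ (Theorem \ref{single}). Examples \ref{exotic} and \ref{cube} show that neither improvement holds in general.
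\item[-] A semi-infinite linear system keeps a global error bound under small affine perturbations if and only if both it and its homogeneous system satisfy Slater's condition or reduce to a finite subsystem (Theorem \ref{global}).
\end{itemize}

The closest earlier observation known to us is that of Dontchev, Gfrerer, Kruger and Outrata \cite[Examples 1.1 and 1.2]{DGKO}. They noted that polyhedral mappings remain metrically subregular under all linear perturbations, although not under smooth ones, and went on to estimate the radius of subregularity for three nonlinear classes of perturbations. For convex inequalities, our results give a converse of their observation on linear perturbations. The necessity of qualification conditions has been studied from other points of view in \cite{TZ,ET}, and Shapiro and Nemirovski \cite{SN} characterized polyhedral cones in $\R^n$ by the absence of duality gaps. Here we perturb one fixed inequality, and only by small linear terms. The geometric part of the proof builds on work of Klee \cite{Klee} and Lindenstrauss \cite{Lin}.

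Section 2 fixes the notation and states the published results that we use. Section 3 treats local error bounds for convex functions. Section 4 applies the results to semi-infinite linear systems and treats global error bounds.

\section{Preliminaries}

Throughout, $\X$ is a real Banach space, $\mathbb B^*$ is the closed unit ball of $\X^*$, and $\B(x,\delta)$ is an open ball. The class of proper lower semicontinuous convex functions on $\X$ is $\Gamma_0(\X)$. For a closed convex set $S$ we write $N(S,x)$ for its normal cone at $x$, $\sigma_S$ for its support function, and $\ri S$ for its interior relative to its closed affine hull.

A \emph{polytope} is the convex hull of a finite set. A \emph{polyhedron} is a finite intersection of closed half-spaces. A \emph{generalized polyhedron} is the intersection of a polyhedron with a closed affine subspace \cite{BS}. We call $S$ \emph{(generalized) polyhedral at} $x\in S$ if it coincides with such a set in a neighbourhood of $x$.

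For a convex set $K$ and $v\in K$, let $R(K,v):=\R_+(K-v)$ be the cone of feasible directions. For convex sets $K_1,K_2$ and a convex cone $C$, one has
\begin{equation}\label{rad}
R(K_1\cap K_2,v)=R(K_1,v)\cap R(K_2,v),\qquad R(C,v)=C+\R v .
\end{equation}
If $C=\cone\{h_1,\dots,h_p\}$, Carath\'eodory's theorem provides $\kappa$ such that every $h\in C$ can be written as
\begin{equation}\label{cara}
h=\sum_j\lambda_jh_j\quad\text{with}\quad\lambda_j\ge0,\quad \sum_j\lambda_j\le\kappa\|h\| .
\end{equation}

We rely on the following three theorems.

\begin{lemma}[Hoffman \cite{Hof}, Ioffe \cite{Iof}; see \cite{BS}]\label{hof}
Let $Q$ be a generalized polyhedron, let $\ell_1,\dots,\ell_m$ be continuous affine functions, and suppose that $Q':=\{y\in Q:\ell_i(y)\le0\ \forall i\}$ is nonempty. Then there is $\kappa$ such that
\[
\dd(y,Q')\le\kappa\big(\dd(y,Q)+\max_i[\ell_i(y)]_+\big)\qquad\forall y\in\X .
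\]
\end{lemma}

\begin{lemma}[Bishop and Phelps \cite{BP}]\label{bp}
The points at which a closed convex subset of a Banach space has a nonzero normal are dense in its boundary.
\end{lemma}

\begin{lemma}[Lindenstrauss \cite{Lin}]\label{lin}
If the closed unit ball of a dual Banach space meets every finite-dimensional subspace in a polytope, then the space is finite-dimensional.
\end{lemma}

Let $g\in\Gamma_0(\X)$. If $g(z)\le-\eta<0$ and $0<g(y)<+\infty$, then convexity on the segment $[y,z]$ gives Robinson's estimate
\begin{equation}\label{rob}
\dd(y,\Sol_g)\le\frac{g(y)}{g(y)+\eta}\,\|y-z\| .
\end{equation}
So Slater's condition yields a local error bound at every zero of $g$.

Let $g(x)=0$. We say that $g$ satisfies the \emph{basic constraint qualification} (BCQ) at $x$ if every $w\in N(\Sol_g,x)$ has a multiplier, that is, a number $\lambda\ge0$ with $\ip{w}{y-x}\le\lambda g(y)$ for all $y\in\dom g$. Under Slater's condition this is the Lagrange multiplier rule. If $g\ge0$, then BCQ means that $N(\Sol_g,x)=\R_+\partial g(x)$.

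We shall often use the inequality
\begin{equation}\label{nd}
\ip{w}{y-x}\le\|w\|\,\dd(y,S)\qquad \big(w\in N(S,x),\ y\in\X\big).
\end{equation}
It shows that if $g\ge c\,\dd(\cdot,\Sol_g)$ on an open set $W$, then
\begin{equation}\label{sbcq}
N(\Sol_g,x)\cap c\,\mathbb B^*\subseteq\partial g(x)\qquad\forall x\in\Sol_g\cap W .
\end{equation}
Thus a local error bound implies BCQ, whether or not Slater's condition holds. For a single function the converse is false; see \cite{ZN}.

\section{Persistence of Error Bounds for Convex Functions on a Banach Space}

In this section we first recognize polyhedrality of a set from its normal cones, and then reduce the question of Section 1 to this geometric problem. The finite-dimensional case of the first lemma goes back to Klee \cite{Klee}; we include a proof.

\begin{lemma}\label{polytope}
Let $K\subseteq\X^*$ be nonempty, convex and weak$^*$ compact. If $R(K,v)$ is weak$^*$ closed for every $v\in K$, then $K$ is a polytope.
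\end{lemma}

\begin{proof}
Suppose first that $K$ has finite dimension $n$. We argue by induction, the case $n=0$ being trivial. Fix $v\in K$ and put $C:=R(K,v)$. For $w\in K$ one has
\[
C+\R(w-v)=R\big(K,\tfrac12(v+w)\big),
\]
so $R(C,h)$ is closed for every $h\in C$. Let $E$ be a complement of $C\cap(-C)$ in $\spn C$. Then $C=(C\cap(-C))+(C\cap E)$. The closed pointed cone $C\cap E$ is either $\{0\}$ or is generated by a compact set $C\cap H$, where $H$ is an affine hyperplane of $E$. By \eqref{rad} and the induction hypothesis, $C\cap H$ is a polytope. Hence $C$ is finitely generated. Its generators can be taken in $K-v$, so by \eqref{cara} the set $K$ coincides with $v+C$ near $v$. In particular, some neighbourhood of $v$ contains no extreme point of $K$ different from $v$. By compactness, $K$ has finitely many extreme points.

Now suppose that $K$ contains an affinely independent sequence $(v_k)_{k\ge1}$. After a translation, $\sum_k2^{-k}v_k=0$. Then $0\in K$ and $-2^{-k}v_k\in(1-2^{-k})K$. Therefore
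\[
M:=R(K,0)\cap(-R(K,0))
\]
is a weak$^*$ closed subspace containing every $v_k$. The set $D:=K\cap(-K)$ is symmetric, convex and weak$^*$ compact, and $M=\bigcup_nnD$. By Baire's theorem, $D$ is a neighbourhood of $0$ in $M$. It is thus the unit ball of an equivalent dual norm on $M=(\X/M_\perp)^*$. If $E\subseteq M$ is a finite-dimensional subspace, then $K\cap E$ is a polytope by \eqref{rad} and the first part, and hence so is $D\cap E$. Since $\dim M=\infty$, this contradicts Lemma \ref{lin}.
\end{proof}

\begin{lemma}\label{cones}
Let $C\subseteq\X^*$ be a convex cone such that $C+\R v$ is weak$^*$ closed for every $v\in C$. Then $C$ is finitely generated in each of the following cases:
\begin{itemize}
\item[\rm(a)] $C$ is generated by a weak$^*$ compact set of the form $\{v\in C:\ip vh=1\}$ with $h\in\X$;
\item[\rm(b)] $C$ is a countable union of norm compact sets.
\end{itemize}
\end{lemma}

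\begin{proof}
Case (a) follows from \eqref{rad} and Lemma \ref{polytope}. In case (b), note that $C$ is closed (take $v=0$). Suppose that it contains linearly independent unit vectors $v_1,v_2,\dots$, and put $v:=\sum_k2^{-k}v_k\in C$. The largest subspace contained in $C+\R v$ is closed, is a countable union of compact sets, and contains every $v_k$. This contradicts Baire's theorem, so $C$ is finite-dimensional. Now apply Lemma \ref{polytope} to $C\cap P$, where $P$ is a polytope that is a neighbourhood of $0$ in $\spn C$.
\end{proof}

Let $S\subseteq\X$ be closed and convex. For $x\in S$ and $u\in N(S,x)$, put
\[
F(u,x):=\{y\in S:\ip u{y-x}=0\}.
\]
We consider the following condition at $x$:
\begin{equation}\label{chip}
N(F(u,x),x)=N(S,x)+\R u\qquad\forall u\in N(S,x).
\end{equation}
It says that $S$ has the strong conical hull intersection property with each supporting hyperplane at $x$. The inclusion $\supseteq$ always holds. Since normal cones are weak$^*$ closed, \eqref{chip} implies the first hypothesis of Lemma \ref{cones} for $C=N(S,x)$.

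Suppose that \eqref{chip} holds at $x$ and that $N(S,x)=\cone\{u_1,\dots,u_m\}$. We then write
\[
u_x:=u_1+\dots+u_m,\qquad L_x:=\bigcap_i\ker u_i,\qquad F_x:=S\cap(x+L_x)=F(u_x,x).
\]
By \eqref{chip},
\begin{equation}\label{minface}
N(F_x,x)=N(S,x)+\R u_x=\spn N(S,x)=L_x^\perp .
\end{equation}

\begin{lemma}\label{edges}
In this situation, suppose that $F_x$ is a neighbourhood of $x$ in $x+L_x$. Then $S$ coincides near $x$ with the polyhedron $\{y:\ip{u_i}{y-x}\le0\ \forall i\}$.
\end{lemma}

\begin{proof}
Assume that $x=0$. Write $L:=L_x$ and $C:=\{y:\ip{u_i}y\le0\ \forall i\}\supseteq S$. The image of $C$ in the finite-dimensional space $\X/L$ is a pointed polyhedral cone. Let $h\in C\setminus L$ represent one of its extreme rays, and let $u$ be the sum of those $u_i$ that vanish at $h$. Then $C\cap\ker u=L+\R_+h$.

If $F(u,0)\subseteq L$, then \eqref{chip} gives $L^\perp\subseteq N(S,0)+\R u$. Every functional in the latter set is nonpositive at $h$, so $h\in L$, a contradiction. Hence $S$ meets $(L+\R_+h)\setminus L$.

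It follows that $C=L+\cone\{h_1,\dots,h_p\}$ with all $h_j\in S$. By \eqref{cara}, applied in $\X/L$, each $y\in C$ is of the form $l+\sum_j\lambda_jh_j$ with $l\in L$, $\lambda_j\ge0$ and $\|l\|+\sum_j\lambda_j\le\kappa\|y\|$, where $\kappa$ does not depend on $y$. For small $y$, both $2l$ and $2\sum_j\lambda_jh_j$ belong to $S$, and so does their midpoint $y$.
\end{proof}

The next proposition is the geometric core of the paper. In infinite dimensions, \eqref{minface} does not by itself make $x$ an interior point of $F_x$, and this is where neighbouring points are needed.

\begin{proposition}\label{geom}
Let $S\subseteq\X$ be closed and convex, let $W$ be open, and suppose that \eqref{chip} holds at every point of $S\cap W$.
\begin{itemize}
\item[\rm(i)] If $N(S,x)$ is finitely generated for every $x\in S\cap W$, then $S$ is polyhedral at every point of $S\cap W$. This applies whenever $S$ has nonempty interior.
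\item[\rm(ii)] If $\ri S\ne\emptyset$, then $S$ is generalized polyhedral at every point of $S\cap W$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Call $x\in S\cap W$ \emph{thin} if $F_x$ has empty interior in $x+L_x$. If $x$ is not thin, then \eqref{minface} and the separation theorem show that $x$ is an interior point of $F_x$ in $x+L_x$, and Lemma \ref{edges} applies. So it suffices to show that thin points do not exist.

Let $x$ be thin. By Lemma \ref{bp}, applied in $x+L_x$, there are points $x'\in F_x\cap W$ arbitrarily close to $x$ that admit some $w\in N(F_x,x')\setminus L_x^\perp$. Every element of $N(S,x)$ is constant on $F_x$. Hence $N(S,x)\subseteq N(S,x')$ and $F(u_x,x')=F_x$. Condition \eqref{chip} at $x'$ gives $w\in N(S,x')+\R u_x$, so $N(S,x')\not\subseteq L_x^\perp$. Therefore
\[
L_{x'}\subsetneq L_x\qquad\text{and}\qquad F_{x'}\subseteq F_x .
\]

We claim that $x'$ is thin. Otherwise the affine hull of $F_x$ contains $x'+L_{x'}$, which is closed and of finite codimension. That hull is then closed. It is also dense in $x+L_x$ by \eqref{minface}, so it equals $x+L_x$. Consequently, the convex hull of $F_{x'}$ and finitely many suitable points of $F_x$ has interior points in $x+L_x$. This contradicts the thinness of $x$.

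Repeating the construction with sufficiently short steps, we obtain thin points $x_k$ converging to some $x_\infty\in S\cap W$, with $F_{x_{k+1}}\subseteq F_{x_k}$ and $L_{x_{k+1}}\subsetneq L_{x_k}$. Since $x_\infty\in F_{x_k}$ for every $k$, the cone $N(S,x_\infty)$ contains all the cones $N(S,x_k)$. Their dimensions tend to infinity, so $N(S,x_\infty)$ is not finitely generated, a contradiction.

If $\B(z,r)\subseteq S$, then $r\|v\|\le\ip v{x-z}$ for all $v\in N(S,x)$. So for $x\in S\cap W$ the cone $N(S,x)$ is either $\{0\}$ or satisfies Lemma \ref{cones}(a) with $h=x-z$. This proves the last assertion of (i).

(ii) We may assume that $0\in S$. By the Hahn--Banach theorem, \eqref{chip} remains valid when $\X$ is replaced by the closed span of $S$. In that space $S$ has nonempty interior, and (i) applies.
\end{proof}

The following lemma connects \eqref{chip} with tilts.

\begin{lemma}\label{reduce}
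Let $f\in\Gamma_0(\X)$ be nonnegative, let $f(x)=0$, and put $S:=\Sol_f$. Suppose that $f_{u,x}$ satisfies BCQ at $x$ for all sufficiently small $u$. Then $N(S,x)=\R_+\partial f(x)$, and \eqref{chip} holds at $x$. If moreover $S$ is generalized polyhedral at $x$, then $f$ has a local error bound at $x$.
\end{lemma}

\begin{proof}
The first assertion is the case $u=0$. Let $u\in N(S,x)$. Since $0\in\partial f(x)$, we can rescale $u$ so that $2u\in\partial f(x)$ and $g:=f_{u,x}$ satisfies BCQ at $x$. Then
\begin{equation}\label{half}
g\ge\tfrac12f\ge0,\qquad\text{and hence}\qquad\Sol_g=F(u,x).
\end{equation}
Therefore $N(F(u,x),x)=\R_+(\partial f(x)-u)\subseteq N(S,x)+\R u$, which proves \eqref{chip}.

For the last assertion, assume that $x=0$ and that $S$ coincides near $0$ with $C:=\{y\in Y:\ip{u_i}y\le0,\ i=1,\dots,m\}$, where $Y$ is a closed subspace. Then $Y^\perp$ and the $u_i$ lie in $N(S,0)=\R_+\partial f(0)$. The closed convex set $\partial f(0)\cap Y^\perp$ is thus absorbing in $Y^\perp$. By Baire's theorem, there is $c>0$ such that $\partial f(0)$ contains $Y^\perp\cap c\,\mathbb B^*$ and every $cu_i$. This gives
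\[
f(y)\ge c\max\{\dd(y,Y),\ip{u_1}y,\dots,\ip{u_m}y\}\qquad\forall y\in\X .
\]
By Lemma \ref{hof}, $f$ dominates a positive multiple of $\dd(\cdot,C)$, which equals $\dd(\cdot,S)$ near $0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $f\in\Gamma_0(\X)$ and $f(\bar x)=0$. Consider the following statements.
\begin{itemize}
\item[\rm(i)] There is $\varepsilon>0$ such that $f_{u,x}$ has a local error bound at $x$ whenever $\|u\|<\varepsilon$ and $x\in f^{-1}(0)\cap\B(\bar x,\varepsilon)$.
\item[\rm(ii)] There is $\varepsilon>0$ such that $f_{u,x}$ satisfies BCQ at $x$ whenever $\|u\|<\varepsilon$ and $x\in f^{-1}(0)\cap\B(\bar x,\varepsilon)$.
\item[\rm(iii)] Either $f$ satisfies Slater's condition, or $f$ has a local error bound at $\bar x$ and $\Sol_f$ is generalized polyhedral at $\bar x$.
\end{itemize}
Then {\rm(iii)}$\Rightarrow${\rm(i)}$\Rightarrow${\rm(ii)}. If $\ri\Sol_f\ne\emptyset$, the three statements are equivalent.
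\end{theorem}

\begin{proof}
Write $S:=\Sol_f$. The implication (i)$\Rightarrow$(ii) was noted in Section 2.

(iii)$\Rightarrow$(i): If $f(z)<0$, then $f_{u,x}(z)<0$ for small $u$ and $x$ near $\bar x$, and \eqref{rob} applies. Suppose now that $f\ge0$. Choose $c,\delta>0$ and a generalized polyhedron $Q$ such that, on $\B(\bar x,\delta)$, one has $f\ge c\,\dd(\cdot,S)$ and $S$ coincides with $Q$. Let $x\in S\cap\B(\bar x,\delta)$, $\|u\|<c$ and $g:=f_{u,x}$.

If $g$ satisfies Slater's condition, we are done. Otherwise $g\ge0$, so $u\in N(S,x)$. By \eqref{nd}, for $y$ near $x$,
\[
g(y)\ge(c-\|u\|)\,\dd(y,S)=(c-\|u\|)\,\dd(y,Q),\qquad g(y)\ge\ip u{x-y}.
\]
Put $Q':=\{y\in Q:\ip u{x-y}\le0\}$. Lemma \ref{hof} gives $\dd(y,Q')\le\kappa g(y)$ for some $\kappa$ and all $y$ near $x$. The set $Q'$ contains $x$, and its points near $x$ belong to $\Sol_g$. Hence $g$ has a local error bound at $x$.

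(ii)$\Rightarrow$(iii) when $\ri S\ne\emptyset$: We may assume that $f\ge0$. By Lemma \ref{reduce}, \eqref{chip} holds at every point of $S\cap\B(\bar x,\varepsilon)$. By Proposition \ref{geom}(ii), $S$ is generalized polyhedral at $\bar x$. The last assertion of Lemma \ref{reduce} supplies the error bound.
\end{proof}

\begin{remark}
Slater's condition is equivalent to $\gamma(f,\bar x)<0$, while $\gamma(f,\bar x)>0$ means that $\Sol_f=\{\bar x\}$ and $f$ has an error bound. So Theorem \ref{main} decides the case $\gamma(f,\bar x)=0$, in which \cite[Theorem 3.2]{WTY} excludes a uniform constant.

That theorem also shows that tilts and general convex perturbations lead to the same uniform stability. Without uniformity the two classes behave differently. Indeed, if $\gamma(f,\bar x)=0$, then
\[
g:=f+\varepsilon\big(\sqrt{1+\|\cdot-\bar x\|^2}-1\big)
\]
has $\Sol_g=\{\bar x\}$ and $\gamma(g,\bar x)=0$, and so has no local error bound at $\bar x$ (compare \cite[Example 1.2]{DGKO}).
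\end{remark}

Next we describe a class of functions for which one anchor is enough.

\begin{definition}
A function $f\in\Gamma_0(\X)$ is \emph{subdifferentially compact} if every bounded sequence $v_k\in\partial f(x_k)$, with $(x_k)$ convergent, has a norm convergent subsequence.
\end{definition}

This holds for every $f\in\Gamma_0(\X)$ if $\dim\X<\infty$. It also holds for $f=\max_{t\in T}f_t$, where $T$ is a compact metric space, each $f_t$ is convex and differentiable, and $f_t(x)$ and $\nabla f_t(x)$ are continuous in $(t,x)$. In that case the sets $\partial f(x_k)$ lie in the closed convex hull of $\{\nabla f_t(x_k):t\in T,\ k\ge1\}$, which is norm compact.

\begin{theorem}\label{single}
Let $f\in\Gamma_0(\X)$ be subdifferentially compact and $f(\bar x)=0$. Then statements {\rm(i)--(iii)} of Theorem \ref{main} are equivalent to each other and to each of the following.
\begin{itemize}
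\item[\rm(iv)] $f_{u,\bar x}$ has a local error bound at $\bar x$ for all sufficiently small $u$.
\item[\rm(v)] Either $f$ satisfies Slater's condition, or $f$ has a local error bound at $\bar x$ and $\Sol_f$ is polyhedral at $\bar x$.
\end{itemize}
\end{theorem}

\begin{proof}
We already have (v)$\Rightarrow$(iii)$\Rightarrow$(i), and (i) implies (ii) and (iv). It remains to derive (v) from each of (ii) and (iv), assuming that $f\ge0$. Put $S:=\Sol_f$. At any point $x$ to which Lemma \ref{reduce} applies,
\[
N(S,x)=\bigcup_nn\big(\partial f(x)\cap\mathbb B^*\big)
\]
is a countable union of compact sets. It is therefore finitely generated, by Lemma \ref{cones}(b).

(ii)$\Rightarrow$(v): This now follows from Proposition \ref{geom}(i) and Lemma \ref{reduce}.

(iv)$\Rightarrow$(v): Taking $u=0$ gives the error bound. Condition \eqref{chip} holds at $\bar x$, and $N(S,\bar x)$ is finitely generated. Write $L:=L_{\bar x}$ and $F:=F_{\bar x}$. By Lemma \ref{edges}, it suffices to show that $F$ is a neighbourhood of $\bar x$ in $\bar x+L$.

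Let $u$ be a small positive multiple of $u_{\bar x}$ and $g:=f_{u,\bar x}$. By \eqref{half} and (iv), $\Sol_g=F$ and $g\ge c\,\dd(\cdot,F)$ near $\bar x$ for some $c>0$. Suppose that $\bar x$ is a boundary point of $F$ in $\bar x+L$. Lemma \ref{bp} and the Hahn--Banach theorem give $x_k\in F$ and $w_k\in N(F,x_k)$ with
\[
x_k\to\bar x,\qquad\|w_k\|=\|w_k|_L\|=c .
\]
By \eqref{sbcq}, $u+w_k\in\partial f(x_k)$ for large $k$. So a subsequence of $(w_k)$ converges in norm to some $w$. Then $w\in N(F,\bar x)$ and $\|w|_L\|=c$, contrary to \eqref{minface}.
\end{proof}

In particular, we can say when the radius of the error bound with respect to tilts vanishes.

\begin{corollary}
Let $f\in\Gamma_0(\X)$ be nonnegative and subdifferentially compact, and let $f(\bar x)=0$. Put
\[
\rho:=\inf\{\|u\|:\Er(f_{u,\bar x},\bar x)=0\}.
\]
If $\Sol_f$ is polyhedral at $\bar x$, then $\rho\ge\Er(f,\bar x)$. Otherwise $\rho=0$.
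\end{corollary}

\begin{proof}
The proof of (iii)$\Rightarrow$(i) in Theorem \ref{main} covers every $u$ with $\|u\|<\Er(f,\bar x)$. The second assertion follows from Theorem \ref{single}.
\end{proof}

If tilts of all sizes are allowed, the function itself has to be polyhedral. The following is a converse to the fact that polyhedral functions have weak sharp minima \cite{BF}. It requires no compactness.

\begin{corollary}
Let $f\in\Gamma_0(\X)$ be finite on an open set $W$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] For all $x\in W$ and $u\in\partial f(x)$, the function $f-f(x)-\ip u{\cdot-x}$ has a local error bound at $x$.
\item[\rm(ii)] Near each point of $W$, $f$ is the maximum of finitely many continuous affine functions.
\end{itemize}
\end{corollary}

\begin{proof}
Lemma \ref{hof} gives (ii)$\Rightarrow$(i). Assume (i). Since $f$ is continuous on $W$, the set $S:=\epi f$ has nonempty interior. We check \eqref{chip} on $S\cap(W\times\R)$. It is trivial at interior points and for the zero normal. At $z=(x,f(x))$, the cone $N(S,z)$ is generated by $\partial f(x)\times\{-1\}$.

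Fix $u\in\partial f(x)$, and let $g\ge0$ be the function in (i). Then $F((u,-1),z)$ is the graph of $f(x)+\ip u{\cdot-x}$ over $\Sol_g$. If $(w,s)$ is normal to this set at $z$, then $w+su\in N(\Sol_g,x)$. By BCQ, $w+su=\lambda(v-u)$ with $\lambda\ge0$ and $v\in\partial f(x)$. Hence
\[
(w,s)=\lambda(v,-1)-(\lambda+s)(u,-1),
\]
which proves \eqref{chip}. By Proposition \ref{geom}(i), $S$ is described near $z$ by finitely many half-spaces with normals $(v_i,-1)$, and (ii) follows.
\end{proof}

The next example shows that the dichotomy holds for all $f\in\Gamma_0(\X)$ only if $\X$ is finite-dimensional. It adapts the argument by which the unit ball of $c_0$ is seen to be polyhedral \cite{Klee60}.

\begin{example}\label{exotic}
Let $\dim\X=\infty$, and let $(e_k)$ be a linearly independent sequence tending to $0$. Put
\[
S:=\Big\{\sum_k\lambda_ke_k:\sum_k|\lambda_k|\le1\Big\},\qquad f:=\dd(\cdot,S).
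\]
The set $S$ is compact and infinite-dimensional. So $\ri S=\emptyset$, and $S$ is generalized polyhedral at none of its points. Since $f\ge0$, statement (iii) of Theorem \ref{main} fails. We show that (i) holds.

Let $x\in S$, $\|u\|<1$ and $g:=f_{u,x}$. If $u\notin N(S,x)$, then $g$ satisfies Slater's condition. Let $u\in N(S,x)$, so that $\mu:=\ip ux=\max_k|\ip u{e_k}|$. Since $\ip u{e_k}\to0$, there is $\eta>0$ such that at each of the points $\pm e_k$ the value of $u$ is either $\mu$ or at most $\mu-\eta$. Write $y\in S$ as a countable convex combination of these points, and replace those of the second kind by $x$. This gives
\[
\dd(y,F(u,x))\le\eta^{-1}\diam(S)\,\ip u{x-y}.
\]
For $z\in\X$, let $y$ be a nearest point in $S$. Then $(1-\|u\|)\|z-y\|\le g(z)$ by \eqref{nd}, and $\ip u{x-y}\le g(z)$. Since $F(u,x)\subseteq\Sol_g$, the function $g$ has an error bound.
\end{example}

Without compactness, one anchor is not enough even if $\Sol_f$ has interior points.

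\begin{example}\label{cube}
Let $P:=\{y\in\ell_2:|y_k|\le1/k\ \forall k\}$, and let $f(y,r):=[\dd(y,P)-r]_+$ on $\ell_2\times\R$. Since $N(P,0)=\{0\}$, one has $\partial f(0)=\{0\}\times[-1,0]$. Tilts anchored at $0$ with $u\notin\partial f(0)$ satisfy Slater's condition, and $f\ge\dd(\cdot,\Sol_f)$. For $u=(0,-s)$ with $0<s<1$,
\[
f_{u,0}(y,r)=\max\{sr,\ \dd(y,P)-(1-s)r\}
\]
dominates a positive multiple of $\dd(y,P)+|r|$ and vanishes on $P\times\{0\}$. So (iv) of Theorem \ref{single} holds. However, $\Sol_f$ is not generalized polyhedral at $0$, because its section $P\times\{0\}$ is compact and infinite-dimensional.
\end{example}

\section{Application to Hoffman's Error Bound for Semi-Infinite Linear Systems}

As in \cite[Section 4]{WTY}, let $T$ be a compact metric space, and let $a:T\to\X^*$ and $b:T\to\R$ be continuous. We consider the system
\begin{equation}\label{sys}
\ip{a(t)}x\le b(t)\qquad(t\in T)
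\end{equation}
together with its homogeneous system
\begin{equation}\label{hom}
\ip{a(t)}h\le0\qquad(t\in T).
\end{equation}
Their residuals are
\[
f(x):=\max_{t\in T}\big(\ip{a(t)}x-b(t)\big),\qquad p(h):=\max_{t\in T}\ip{a(t)}h .
\]
Write $S:=\Sol_f$, and let $J(x)$ be the set of indices at which $f(x)$ is attained. Then $\partial f(x)=\overline{\conv}\,a(J(x))$, and $f$ is subdifferentially compact. We call a system \emph{finitely reducible} if some finite subsystem has the same solution set. It is \emph{finitely reducible at} $\bar x$ if this holds in a neighbourhood of $\bar x$.

\begin{theorem}\label{local}
Let $f(\bar x)=0$. Then $f_{u,\bar x}$ has a local error bound at $\bar x$ for all sufficiently small $u$ if and only if \eqref{sys} satisfies Slater's condition or is finitely reducible at $\bar x$.
\end{theorem}

\begin{proof}
If \eqref{sys} is finitely reducible at $\bar x$, then $S$ is polyhedral at $\bar x$, and $f$ has a local error bound there by Lemma \ref{hof}. So sufficiency follows from Theorem \ref{single}.

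For necessity, let $f\ge0$. By Theorem \ref{single}, $f$ has a local error bound at $\bar x$, and $S$ coincides near $\bar x$ with a polyhedron $\{y:\ip{u_i}{y-\bar x}\le0,\ i=1,\dots,m\}$. The compact set $a(J(\bar x))$ lies in the finite-dimensional cone $N(S,\bar x)$, so its convex hull is closed. BCQ now gives
\begin{equation}\label{gen}
N(S,\bar x)=\cone a(J(\bar x)).
\end{equation}
Thus each inequality $\ip{u_i}{y-\bar x}\le0$ is a nonnegative combination of finitely many rows of \eqref{sys}. These rows form the required subsystem.
\end{proof}

We turn to global error bounds. Subtracting $u$ from every $a(t)$ and $\beta$ from every $b(t)$ produces the residual
\[
g_{u,\beta}:=f-\ip u\cdot+\beta .
\]
The tilt $f_{u,x}$ is the case $\beta=\ip ux$. The next lemma compares a system with its homogeneous system, in the spirit of Hu and Wang \cite{HW}.

\begin{lemma}\label{rec}
Let $g:=g_{u,\beta}$ have $\Sol_g\neq\emptyset$, and let $q:=p-\ip u\cdot$.
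\begin{itemize}
\item[\rm(i)] If $g$ has a global error bound, then so does $q$.
\item[\rm(ii)] If $q$ has a global error bound and $g$ satisfies Slater's condition, then $g$ has a global error bound.
\end{itemize}
\end{lemma}

\begin{proof}
There is $M$ with $|g-q|\le M$, and $g(x+h)\le g(x)+q(h)$ for all $x,h$.

(i) Let $c\,\dd(\cdot,\Sol_g)\le[g]_+$. Given $h$ and $\lambda>0$, choose $y\in\Sol_g$ with
\[
\|\lambda h-y\|\le c^{-1}(\lambda[q(h)]_++M)+1 .
\]
Then $q(y/\lambda)\le M/\lambda$. Taking $\lambda$ large, we find for every $\eta>0$ a point $h'$ with $q(h')\le\eta$ and $\|h-h'\|\le c^{-1}[q(h)]_++\eta$. Iterate this step with $\eta/2,\eta/4,\dots$ in place of $\eta$. The resulting sequence converges to a point of $\Sol_q$ within distance $c^{-1}[q(h)]_++\eta(1+c^{-1})$ of $h$. Now let $\eta\to0$.

(ii) Let $c\,\dd(\cdot,\Sol_q)\le[q]_+$ and $g(z)=-\eta<0$. Then $g\le-\eta$ on $z+\Sol_q$. With $M':=M+|q(-z)|$, we have
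\begin{equation}\label{deep}
c\,\dd(x,z+\Sol_q)\le[q(x-z)]_+\le[g(x)]_++M'\qquad\forall x\in\X .
\end{equation}
For $g(x)>0$, applying \eqref{rob} with the points of $z+\Sol_q$ gives
\[
\dd(x,\Sol_g)\le\frac{g(x)}{g(x)+\eta}\cdot\frac{g(x)+M'}c\le\frac{\max\{1,M'/\eta\}}c\,g(x).\qedhere
\]
\end{proof}

Statement (i) of the next theorem asks for what is true of a finite linear system: if the residual can be made arbitrarily small, then solutions exist, and the residual bounds the distance to them. Statement (iii) concerns the family of perturbations used in \cite[Theorem 4.1]{WTY}.

\begin{theorem}\label{global}
Suppose that $\emptyset\ne S\ne\X$, and consider the following statements.
\begin{itemize}
\item[\rm(i)] There is $\varepsilon>0$ such that, whenever $\|u\|<\varepsilon$, $|\beta|<\varepsilon$ and $\inf g_{u,\beta}\le0$, the function $g_{u,\beta}$ has a nonempty lower level set and a global error bound.
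\item[\rm(ii)] Each of the systems \eqref{sys} and \eqref{hom} satisfies Slater's condition or is finitely reducible.
\item[\rm(iii)] There is $\varepsilon>0$ such that $f_{u,x}$ has a global error bound whenever $\|u\|<\varepsilon$ and $x\in\bdry S$.
\end{itemize}
Then {\rm(i)}$\Leftrightarrow${\rm(ii)}$\Rightarrow${\rm(iii)}. If \eqref{sys} satisfies Slater's condition, or if $S$ is bounded, the three statements are equivalent.
\end{theorem}

\begin{proof}
By Theorem \ref{local} at the origin and positive homogeneity, the requirement on \eqref{hom} in (ii) is equivalent to
\begin{equation}\label{star}
p-\ip u\cdot\ \text{ has a global error bound for all sufficiently small }u .
\end{equation}
Fix $x\in\bdry S$. Under either (i) or (iii), $f_{u,x}$ has a global error bound for small $u$, so \eqref{star} holds by Lemma \ref{rec}(i). In particular, under Slater's condition each of (i) and (iii) implies (ii).

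\smallskip
\emph{{\rm(ii)} implies {\rm(i)} and {\rm(iii)}.} By \eqref{star} and Lemma \ref{rec}(ii), for small $u$ and arbitrary $\beta$, the function $g_{u,\beta}$ has a global error bound as soon as it satisfies Slater's condition.

Suppose first that $f(z)=-\eta<0$. Then $g_{u,\beta}(z)<0$ for small $(u,\beta)$, which gives (i). By \eqref{deep} with $g=f$, there is $r>0$ such that every $x\in S$ lies within distance $r$ of a point $y$ with $f(y)\le-\eta$. So $f_{u,x}(y)<0$ whenever $\|u\|<\eta/r$, which gives (iii).

Suppose now that $f\ge0$. Then \eqref{sys} is finitely reducible, so $S$ is a polyhedron and $f\ge c\,\dd(\cdot,S)$ for some $c>0$. It remains to treat $g:=g_{u,\beta}$ with $\|u\|<c$ and $\inf g=0$. Restricting $g$ to $S$ shows that $\sigma_S(u)\le\beta$. Since $\ip uy\le\sigma_S(u)+\|u\|\,\dd(y,S)$, we have
\begin{equation}\label{lower}
g\ge(c-\|u\|)\,\dd(\cdot,S)+\beta-\sigma_S(u).
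\end{equation}
Hence $\beta=\sigma_S(u)$. A linear functional that is bounded above on a polyhedron attains its supremum there. So $Q':=\{y\in S:\beta-\ip uy\le0\}$ is nonempty, and it is contained in $\Sol_g$. By \eqref{lower}, the inequality $g\ge\beta-\ip u\cdot$ and Lemma \ref{hof}, $g$ dominates a positive multiple of $\dd(\cdot,Q')$.

\smallskip
For the two remaining implications we may assume that $f\ge0$, and we must show that \eqref{sys} is finitely reducible. Since $f-p$ is bounded, \eqref{hom} does not satisfy Slater's condition. By \eqref{star} it is therefore finitely reducible, say to the rows $t_1,\dots,t_m$. Put $G:=\cone\{a(t_1),\dots,a(t_m)\}$. A functional bounded above on $S$ is nonpositive on $\Sol_p$, so it belongs to $G$ by Farkas' lemma. Hence $\dom\sigma_S=G$.

\smallskip
\emph{{\rm(i)} implies {\rm(ii)}.} By (i), $f\ge c\,\dd(\cdot,S)$ for some $c>0$. The set $C:=\epi\sigma_S$ is a finite-dimensional closed convex cone. We show that $C+\R(u,r)$ is closed for every $(u,r)\in C$. If $r>\sigma_S(u)$, this set equals $(G+\R u)\times\R$, which is closed.

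Let $r=\sigma_S(u)$, and rescale so that $\|u\|<\min\{\varepsilon,c\}$ and $|r|<\varepsilon$. The function $g:=g_{u,r}$ satisfies \eqref{lower} with $\beta=r$, and its infimum over $S$ is $0$. By (i), the set $F:=\Sol_g=\{y\in S:\ip uy=r\}$ is nonempty, and there is $c'>0$ with
\[
c'\,\dd(y,F)\le r-\ip uy\qquad\forall y\in S .
\]
If $\sigma_F(w)\le s$ and $\|w\|\le c'$, then for $y\in S$,
\[
\ip wy\le s+c'\,\dd(y,F)\le s+r-\ip uy ,
\]
that is, $(w,s)+(u,r)\in C$. By homogeneity, $\epi\sigma_F\subseteq C+\R(u,r)$. The reverse inclusion is clear, so $C+\R(u,r)=\epi\sigma_F$ is closed.

By Lemma \ref{cones}(b), $C$ is finitely generated. So $S$ is described by finitely many inequalities $\ip{u_i}y\le\sigma_S(u_i)$, each of which is an equality at some $x_i\in S$. The argument for \eqref{gen} applies at $x_i$. It shows that the $i$th inequality is a nonnegative combination of finitely many rows indexed by $J(x_i)$. Hence \eqref{sys} is finitely reducible.

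\smallskip
\emph{{\rm(iii)} implies {\rm(ii)} when $S$ is bounded.} Here $\Sol_p=\{0\}$, so the functionals $a(t_1),\dots,a(t_m)$ have trivial common kernel. Thus $\dim\X<\infty$ and $\bdry S$ is compact. By Theorem \ref{local} and a finite covering, some finite subsystem has a solution set $Q\supseteq S$ that coincides with $S$ near every point of $\bdry S$. A segment from a point of $S$ to a point of $Q\setminus S$ would leave $S$ at such a point, which is impossible. Hence $Q=S$.
\end{proof}

We close with three examples in Euclidean spaces. In the first, the error bound persists although the system is neither finitely reducible nor uniformly stable.

\begin{example}
In $\R^3$, consider
\[
x_1\cos t+x_2\sin t\le1\qquad(0\le t\le2\pi).
\]
Slater's condition holds, and the homogeneous system reduces to the rows $t=0,\pi/2,\pi,3\pi/2$. By Theorem \ref{global}, every small tilt has a global error bound.

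Take the anchor $(1,0,0)$ and $u=(0,0,\theta)$ with $\theta>0$. The tilt is $g(x)=(x_1^2+x_2^2)^{1/2}-1-\theta x_3$. It equals $1$ at $(0,0,-2/\theta)$, while $\Sol_g\subseteq\{x_3\ge-1/\theta\}$. Hence $\Er(g)\le\theta$, and there is no uniform constant. Since $\gamma(f,x)=-1$ at every boundary point, the sufficiency part of \cite[Theorem 4.1]{WTY} needs an additional condition at infinity, such as the one in \cite[Theorem 3.4]{WTY}. Our proofs use neither of those theorems.
\end{example}

The second example shows that the condition on the homogeneous system cannot be omitted.

\begin{example}
In $\R^3$, consider the rows $x_1\cos t+x_2\sin t-x_3\le1$ for $0\le t\le2\pi$, together with the row $0\le1$. Slater's condition holds. Increasing $x_3$ by $[f(x)]_+$ restores feasibility, so $f$ has a global error bound. The homogeneous system has no Slater point, and its solution set is a circular cone. By Theorem \ref{global}, there are arbitrarily small tilts with no global error bound at all.
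\end{example}

Finally, statement (iii) of Theorem \ref{global} is strictly weaker than (ii) when $S$ is unbounded and Slater's condition fails.

\begin{example}
In $\R^2$, consider the rows $2t-t^2x_1-x_2\le0$ for $t\in\{0\}\cup\{1/k:k\ge1\}$, together with the row $0\le0$. The set $S$ is bounded below by the tangents to the hyperbola $x_1x_2=1$ at $x_1=1,2,\dots$. It has infinitely many edges, and its vertices tend to infinity. Since $f\ge0$, statement (ii) fails. On the other hand, $f\ge\dd(\cdot,S)$, and the homogeneous system reduces to the rows $t=0$ and $t=1$.

Let $x\in\bdry S$, let $u\neq0$ be small, and put $g:=f_{u,x}$. If $g$ satisfies Slater's condition, it has a global error bound by \eqref{star} and Lemma \ref{rec}(ii). Otherwise $u\in N(S,x)$, and
\[
g\ge(1-\|u\|)f,\qquad g\ge\ip u{x-\cdot}.
\]
The set $F(u,x)\subseteq\Sol_g$ is a vertex or an edge of $S$. It is described by $\ip u{x-\cdot}\le0$ and at most three rows of the system. By Lemma \ref{hof}, $g$ has a global error bound. Thus (iii) holds.
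\end{example}

\end{document}
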